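# Exchanges among many branchings and matching forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the edges of a mixed graph, in which parallel edges are allowed, be partitioned into $k$ matching forests. An *exchange of order $d$* pools the edges of at most $d$ of these forests and splits them again into equally many matching forests. Schrijver's proof that the matching forest constraints are totally dual integral rests on exchanges of order 2.

We show that no fixed order suffices to pass between any two partitions. For directed graphs on $n\ge7$ vertices, where the matching forests are the branchings, the order needed in the worst case is at least $\lfloor (n-1)/2\rfloor$ and at most $\lfloor n/2\rfloor+1$. The same bounds hold for the largest degree needed to generate the toric ideal of a branching polytope. For mixed graphs on $n\ge4$ vertices, and partitions that agree on the undirected edges, the worst-case order is at least $n-1$ and at most $n+1$.

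For each sufficiently large fixed $k$, it is PSPACE-complete to decide whether exchanges of order 2 link two given partitions into $k$ branchings.

## 1. Introduction

Giles [8] introduced matching forests to unify matchings and branchings, and described their convex hull. Schrijver [18] proved that this description is totally dual integral. His tools are two exchange properties. They say that the union of two branchings, or of two matching forests, can be split anew so that the roots move in a controlled way.

The resulting min-max relation is exact, and it is the exchange properties that later work has strengthened. Takazawa [20] obtained a valuated delta-matroid in this way. Király and Yokoi [9] and Takazawa [21] re-split pairs repeatedly, to turn any partition into $k$ matching forests into an equitable one.

In this paper we ask how far this method can go. Can every partition be reached by re-splitting two members at a time, or some bounded number at a time?

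For the nearest relatives of branchings the answer is positive. Blasiak [3], proving a case of a conjecture of White, showed that two at a time suffice for spanning trees. Three at a time suffice for matchings in bipartite graphs (Asratian and Mirumian [1]; see also [6], [22]). We show that for branchings the answer is negative, and that the right number is $n/2$, up to an error of at most 1.

We first fix terminology. A *mixed graph* $(V,E,A)$ has a set $E$ of undirected edges and a set $A$ of directed edges, called *arcs*. We allow parallel edges and exclude loops. The arc $(u,v)$ has *head* $v$, and both ends of an undirected edge count as its heads.

A *matching forest* is a set $F\subseteq E\cup A$ that is a forest when directions are ignored, and in which no two edges have a common head. Its *roots* are the vertices that are not heads of its edges. A matching forest consisting of arcs is a *branching*, and a branching with one root is an *arborescence*. The matching forests are precisely the sets $M\cup B$, where $B$ is a branching and $M\subseteq E$ is a matching covering only roots of $B$.

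A *$k$-partition* is an unordered family of $k$ disjoint, possibly empty, matching forests with union $E\cup A$. An *exchange of order $d$* passes from one $k$-partition to another while changing at most $d$ members. Two $k$-partitions are *$d$-equivalent* if a sequence of such exchanges leads from one to the other.

Let $\mu(n)$ be the least $d$ such that, for every directed graph on $n$ vertices and every $k$, all $k$-partitions are $d$-equivalent. Our main result, proved in Sections 2 and 3, is

$$\left\lfloor \frac{n-1}{2}\right\rfloor\le\mu(n)\le\left\lfloor \frac n2\right\rfloor+1\qquad(n\ge7).\tag{1}$$

Mixed graphs can require about twice this order. We give two partitions that agree on $E$ and need order $n-1$. In Section 4 we show that order $n+1$ suffices for all partitions that agree on $E$. In Section 5 we prove that 2-equivalence in directed graphs is PSPACE-complete for each sufficiently large fixed $k$.

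The bounds have an algebraic form. The *toric ideal* of the matching forest polytope is the kernel of the ring homomorphism $t_F\mapsto s\prod_{e\in F}x_e$, with one variable $t_F$ for each matching forest $F$. For $d\ge2$, it is generated in degree at most $d$ if and only if, for every $k$, all $k$-partitions are $d$-equivalent in every graph obtained by deleting and replicating edges (Diaconis and Sturmfels [5]). So (1) also bounds the largest degree of a minimal generator for branching polytopes on $n$ vertices.

The best earlier upper bound that we know for branchings is $n(n-1)+1$. It follows from the integer decomposition property (Baum and Trotter [2]) and the degree bound for normal toric rings [19, Theorem 13.14]. We know of no earlier lower bound beyond 2. Kobayashi, Mahara and Schwarcz [10] proved a related connectivity theorem, in which the union of $k$ arborescences changes one arc at a time. Here the union stays fixed and the partition changes.

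As a by-product, our construction shows that no fixed order suffices for matchings in nonbipartite graphs, where Mori, Motomura, Ohsugi and Tsuchiya [14] conjectured a constant bound.

Our examples embed a long chordless circuit of a bipartite graph, which is the familiar source of high-degree generators for edge rings (cf. [15]). The upper bound in (1) extends Lovász's method [11] of growing an arborescence, so that one arborescence fits two packing problems at once.

We write $d_B(X)$ for the number of arcs of $B$ entering $X$. The bracket $[\,\cdot\,]$ is 1 if the statement inside it holds, and 0 otherwise. We use Edmonds' theorem [7]: given nonempty vertex sets $R_1,\dots,R_k$, an arc set $A$ contains disjoint branchings with root sets $R_1,\dots,R_k$ if and only if

$$d_A(X)\ge\sum_{i=1}^k[X\cap R_i=\emptyset]\quad\text{for each nonempty vertex set }X.\tag{2}$$

For background on matchings and branchings see [12], [17], and for integer decomposition see [13].

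## 2. Partitions that need large exchanges

**Theorem 1.** *For each $k\ge3$, there are two $k$-partitions that are not $(k-1)$-equivalent in*

(i) *a mixed graph on $k+1$ vertices, with the two partitions agreeing on the undirected edges;*

(ii) *a directed graph on $2k+1$ vertices;*

(iii) *an undirected graph on $2k+1$ vertices.*

*All three graphs are planar.*

**Proof.** Indices are taken modulo $k$. In each graph we show the following.

(3) In any $k$-partition, each member determines a pair $(i,\pi(i))$ with $\pi(i)\in\{i-1,i\}$, and these pairs define a permutation $\pi$.

If $\pi(i)=i$, then $\pi(i+1)\ne i$, and so $\pi(i+1)=i+1$. Hence $\pi$ is either the identity or the shift $i\mapsto i-1$, and any single member tells which. An exchange of order $k-1$ keeps a member, so it keeps $\pi$. It therefore suffices to verify (3) and to realize both permutations.

(i) Take vertices $h,c_1,\dots,c_k$. For each $i$, take an undirected edge $e_i=c_ic_{i+1}$, one arc $(c_i,h)$, and $k-2$ parallel arcs $(h,c_i)$.

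Every vertex is head of exactly $k$ edges. So in a $k$-partition it is head of exactly one edge of each member. The member containing $(c_i,h)$ cannot contain an arc $(h,c_i)$, and hence contains $e_{i-1}$ or $e_i$. As there are only $k$ undirected edges, this member contains exactly one of them, say $e_{\pi(i)}$. This gives (3).

The two permutations are realized by

$$F_i^+=\{e_i,(c_i,h)\}\cup\{(h,c_j):j\ne i,i+1\},$$
$$F_i^-=\{e_i,(c_{i+1},h)\}\cup\{(h,c_j):j\ne i,i+1\},$$

where the members of one partition receive distinct copies of parallel arcs.

(ii) In the graph of (i), replace each $e_i$ by a new vertex $s_i$, the arcs $(s_i,c_i)$ and $(s_i,c_{i+1})$, and $k-1$ parallel arcs $(h,s_i)$.

Each $s_i$ has indegree $k-1$, and all other vertices have indegree $k$. So in a $k$-partition each $s_i$ is a root of exactly one member, and there are no other roots. As every branching has a root, the members are arborescences. In the member containing $(c_i,h)$, the path from the root to $h$ is $s_{\pi(i)},c_i,h$, with $\pi(i)\in\{i-1,i\}$. This gives (3).

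To realize both permutations, replace $e_i$ in $F_i^\pm$ by the two arcs leaving $s_i$, and add an arc $(h,s_j)$ for each $j\ne i$.

(iii) In the graph of (i), replace the arcs between $h$ and $c_i$ by a new vertex $m_i$, one edge $m_ih$, and $k-2$ parallel edges $m_ic_i$.

The vertices $h,c_1,\dots,c_k$ have degree $k$, so each member of a $k$-partition covers them all. The member containing $m_ih$ must cover $c_i$ by $e_{i-1}$ or $e_i$, and (3) follows as in (i). To realize both permutations, replace each $(c_j,h)$ in $F_i^\pm$ by $m_jh$, and each $(h,c_j)$ by $m_jc_j$.

Apart from parallel edges, the underlying graphs are wheels or subdivided wheels. So they are planar. ∎

Part (ii) gives the lower bound in (1), after adding an isolated vertex if $n$ is even. The permutation $\pi$ does not depend on which parallel copies are used. So in each of the three cases the toric ideal has a minimal generator of degree $k$.

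## 3. The order of exchange for branchings

We prove the upper bound in (1) in a stronger form. Taking $d=\lfloor n/2\rfloor+1$ gives (1).

**Theorem 2.** *Let $d\ge2$, and let $(V,A)$ be a directed graph whose underlying undirected graph has no path on $2d$ vertices. Then, for each $k$, any two partitions of $A$ into $k$ branchings are $d$-equivalent.*

**Proof.** Add a vertex $r$, and add $k-d_A(\{v\})$ parallel arcs $(r,v)$ for each $v\in V$. Each partition into $k$ branchings extends to a partition into $k$ arborescences with root $r$. Deleting the new arcs turns exchanges into exchanges.

So it suffices to prove the assertion for partitions of a directed graph $D=(V\cup\{r\},A)$ into $k$ arborescences with root $r$, where $D-r$ has no undirected path on $2d$ vertices. Below, "partition" has this meaning, and "equivalent" means $d$-equivalent. Note that no arc enters $r$, each $v\in V$ has indegree $k$, and $d_A(X)\ge k$ for each nonempty $X\subseteq V$.

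Take a counterexample with $|V|+k$ minimal. Then $k\ge d+1$. Deleting a common member and using minimality, we obtain:

(4) Two partitions with a common member are equivalent.

Next we show:

(5) If $\emptyset\ne X\subsetneq V$ and $d_A(X)=k$, then $|X|=1$.

Suppose $|X|\ge2$. Each member of a partition enters $X$ exactly once. In particular, $X$ induces a connected subgraph. Let $D'$ arise by contracting $X$ to one vertex. Let $D''$ consist of the arcs with head in $X$, with all vertices outside $X$ identified with $r$. Both graphs are smaller than $D$. Both satisfy the path condition, since contracting a connected set does not increase the length of a longest path.

A partition of $D$ restricts to partitions of $D'$ and $D''$. Conversely, in any partitions of $D'$ and $D''$, each member contains exactly one of the $k$ arcs entering $X$. Uniting the two members that contain the same such arc gives a partition of $D$.

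Thus the partitions of $D$ correspond to the pairs of partitions of $D'$ and $D''$. An exchange of order $d$ in either graph gives one in $D$. By minimality, all partitions of $D$ are then equivalent. This contradiction proves (5).

A *subtree* is an arc set $F$ forming an arborescence with root $r$ on some vertex set $V(F)\ni r$. A partition *extends* $F$ if one of its members contains $F$. Choose a largest subtree $F$ that is extended by two inequivalent partitions, and set $R:=V(F)$. A single arc leaving $r$ is extended by every partition, so $F\ne\emptyset$. By (4), $F$ is not spanning.

Call an arc $a$ leaving $R$ *admissible* if some partition extends $F\cup\{a\}$. By the choice of $F$, all such partitions lie in one equivalence class, the *class of $a$*. Every partition extending $F$ extends $F\cup\{a\}$ for some $a$ leaving $R$. So the admissible arcs do not all have the same class.

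For nonempty $X\subseteq V$ put $\lambda(X):=d_{A\setminus F}(X)-(k-1)$. Then $\lambda\ge0$, and $\lambda(X)\ge1$ if $X\cap R=\emptyset$. If $X\cap Y\ne\emptyset$, then

$$\lambda(X)+\lambda(Y)=\lambda(X\cap Y)+\lambda(X\cup Y)+m(X,Y),\tag{6}$$

where $m(X,Y)$ counts the arcs of $A\setminus F$ between $X\setminus Y$ and $Y\setminus X$, in either direction. Edmonds' theorem gives:

(7) An arc leaving $R$ is admissible if and only if it enters no set $X$ with $\lambda(X)=0$.

Moreover:

(8) Any two admissible arcs $a,b$ of different classes enter a common set $X$ with $\lambda(X)=1$.

If they have the same head $w$, take $X=\{w\}$. Otherwise $F\cup\{a,b\}$ is a subtree that no partition extends. By (2), some set $X$ is then entered by at most $k-2$ arcs outside $F\cup\{a,b\}$. By (7), both $a$ and $b$ enter $X$, and $\lambda(X)=1$. This proves (8).

We claim:

(9) There are two admissible arcs of different classes with the same head.

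Choose $a,b,X$ as in (8) with $|X|$ minimal. We proceed in three steps.

First, no admissible arc $c$ has both ends in $X$. Otherwise we may assume that $c$ and $a$ have different classes, so that both enter a set $Y$ with $\lambda(Y)=1$. The arc $a$ enters both $X\cap Y$ and $X\cup Y$, so (6) and (7) give $\lambda(X\cap Y)=1$. The set $X\cap Y$ is entered by $a$ and $c$, and it is smaller than $X$, as it misses the tail of $c$. This contradicts our choice.

Second, no $Z\subseteq X$ has $\lambda(Z)=0$ and $Z\not\subseteq R$. Otherwise take a minimal such $Z$. As $\lambda(Z\setminus R)\ge1$, some arc $c$ runs from $Z\cap R$ to $Z\setminus R$. By the first step and (7), $c$ enters a set $Z'$ with $\lambda(Z')=0$. By (6), $\lambda(Z\cap Z')=0$, contradicting the minimality of $Z$.

Third, no arc $c$ runs from $X\cap R$ to $X\setminus R$. Otherwise $c$ enters a set $Z$ with $\lambda(Z)=0$, and $\lambda(X\cap Z)\ge1$ by the second step. So (6) gives

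$$\lambda(X\cap Z)=1,\qquad \lambda(X\cup Z)=0,\qquad m(X,Z)=0.$$

By (7), neither $a$ nor $b$ enters $X\cup Z$, so their tails are in $Z\setminus X$. As $m(X,Z)=0$, their heads are in $X\cap Z$. Thus both enter $X\cap Z$, which misses the tail of $c$. This again contradicts our choice.

By the third step, every arc entering $X\setminus R$ enters $X$. None of these arcs is in $F$, so $d_A(X\setminus R)=k$. Since $F\neq\emptyset$, we have $X\setminus R\ne V$. Now (5) gives $|X\setminus R|=1$, proving (9).

Fix arcs $a,b$ as in (9), with head $w$, and put $R':=R\cup\{w\}$. We shall construct one arborescence that belongs to a partition in the class of $a$ and also to a partition in the class of $b$. This will contradict (4).

Let $S$ be a subtree disjoint from $F\cup\{a,b\}$, with $w\in V(S)$. For $c\in\{a,b\}$ and nonempty $X\subseteq V$, define

$$\sigma_c(X):=d_{A\setminus(F\cup S\cup\{c\})}(X)-(k-2)-[X\cap R'=\emptyset]-[X\cap V(S)=\emptyset].\tag{10}$$

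By (2), $\sigma_c\ge0$ if and only if some partition contains $F\cup\{c\}$ and $S$ in two different members. Call $S$ *good* if $\sigma_a\ge0$ and $\sigma_b\ge0$. Note that $\sigma_a(X)=\sigma_b(X)$ if $w\notin X$, and that both brackets vanish if $w\in X$.

(11) A good subtree exists.

Take a partition extending $F\cup\{a\}$. Each of its other $k-1$ members contains a directed $r$–$w$ path. Let $f_a$ be the union of these arc-disjoint paths, and define $f_b$ similarly. Both sets are $r$–$w$ flows of value $k-1$, disjoint from $F$. The only arcs at $w$ in their symmetric difference are $a\in f_b\setminus f_a$ and $b\in f_a\setminus f_b$.

The difference of the two flows is a circulation. So there is an undirected circuit $C$ through $a$ and $b$, with a direction of traversal, whose forward arcs lie in $f_b\setminus f_a$ and whose backward arcs lie in $f_a\setminus f_b$. Interchanging $a$ and $b$ reverses this direction.

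If $C$ avoids $r$, it has at most $2d-1$ arcs. By symmetry we may assume that at most $d-1$ of them are backward. The arc $b$ is one of these. Put $Q:=C$.

If $C$ contains $r$, it has at most $2d$ arcs. By symmetry we may assume that its section $Q$ from $r$ to $w$, ending with $a$, has at most $d$ arcs. The first and last arcs of $Q$ are forward, so at most $d-2$ arcs of $Q$ are backward.

Let $Q^+$ and $Q^-$ be the sets of forward and backward arcs of $Q$. In both cases,

$$|Q^-\cup\{b\}|\le d-1<k-1.$$

So one of the paths forming $f_a$, say $P$, avoids $Q^-\cup\{b\}$. We show that $S:=P$ is good.

The partition from which $P$ was taken shows that $\sigma_a\ge0$. Hence also $\sigma_b(X)\ge0$ whenever $w\notin X$. Now consider

$$g:=(f_a\setminus(P\cup Q^-))\cup Q^+,$$

which is disjoint from $F\cup P$. In the first case, $g$ is an $r$–$w$ flow of value $k-2$ that avoids $b$. In the second case, it is an $r$–$w$ flow of value $k-1$. In either case, at least $k-2$ arcs of $g\setminus\{b\}$ enter each $X\subseteq V$ containing $w$. So $\sigma_b\ge0$, proving (11).

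It remains to show:

(12) Every inclusionwise maximal good subtree $S$ is spanning.

Put $U:=V(S)$, and suppose that $V\not\subseteq U$. For $c\in\{a,b\}$, call $X\subseteq V$ *$c$-critical* if $\sigma_c(X)=0$ and $X\cap U\ne\emptyset$. By (10), an arc of $A\setminus F$ leaving $U$ can be added to $S$, keeping it good, unless it enters an $a$-critical or a $b$-critical set.

If two $c$-critical sets $X,Y$ intersect, then $X\cap Y$ is $c$-critical. Indeed, the indegree function is submodular and the brackets in (10) are supermodular. Evaluating the last bracket exactly, we get

$$0=\sigma_c(X)+\sigma_c(Y)\ge\sigma_c(X\cap Y)+\sigma_c(X\cup Y)+[X\cap Y\cap U=\emptyset].$$

For $z\in V\setminus U$, let $Z_c(z)$ be the smallest $c$-critical set containing $z$, or $V\cup\{r\}$ if there is none. Choose $z$ so that $I:=Z_a(z)\cap Z_b(z)$ is as small as possible, and write $Z_a,Z_b$ for these two sets.

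For any $z'\in I\setminus U$ we have $Z_c(z')\subseteq Z_c$, and hence $Z_a(z')\cap Z_b(z')=I$. So every critical set containing $z'$ contains $I$. By the maximality of $S$, no arc of $A\setminus F$ runs from $I\cap U$ to $I\setminus U$.

Put $A':=A\setminus(F\cup S\cup\{a,b\})$. As $\sigma_a(I\setminus U)\ge0$, we obtain

$$d_{A'}(I)\ge d_{A'}(I\setminus U)\ge k-1+[I\cap R'=\emptyset].\tag{13}$$

So $I\neq V\cup\{r\}$, and $I$ is neither $a$-critical nor $b$-critical. Hence neither $Z_a$ nor $Z_b$ equals $V\cup\{r\}$. Moreover, both contain $w$. For if $w\notin Z_a$, say, then $Z_a$ is also $b$-critical, so $I=Z_b$ is critical.

Let $A'':=A'\cup\{a,b\}$. Then

$$d_{A''}(Z_c)=k-2+[c\text{ enters }Z_c]\quad(c=a,b),\qquad d_{A''}(Z_a\cup Z_b)\ge k-2.$$

If $c$ enters $Z_c$, then it enters $I$. So submodularity gives

$$d_{A''}(I)\le k-2+[a\text{ enters }I]+[b\text{ enters }I].$$

That is, $d_{A'}(I)\le k-2$. This contradicts (13), and proves (12).

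A spanning good subtree is a member of a partition in the class of $a$, and of a partition in the class of $b$. By (4) these classes coincide, contradicting (9). ∎

## 4. Partitions that agree on the undirected edges

Theorem 1(i) shows that, for $n\ge4$, two partitions of a mixed graph can need order $n-1$ even if they differ only in their arcs. For such partitions this is nearly the worst case.

**Theorem 3.** *Let $F_1,\dots,F_k$ and $F'_1,\dots,F'_k$ be $k$-partitions of a mixed graph $(V,E,A)$ on $n$ vertices, with $F_i\cap E=F'_i\cap E$ for each $i$. Then they are linked by at most $kn$ exchanges of order $n+1$, none of which moves an undirected edge.*

**Proof.** Add a vertex $r$, and add arcs from $r$ until each vertex of $V$ is head of exactly $k$ edges. In each partition, give one new arc $(r,v)$ to each member having $v$ as a root. Let $R_i$ consist of $r$ and the vertices covered by $F_i\cap E$.

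The arcs are now partitioned into branchings in two ways, $B_1,\dots,B_k$ and $B'_1,\dots,B'_k$, where $B_i$ and $B'_i$ both have root set $R_i$. Conversely, any branching with root set $R_i$ becomes a matching forest when we delete $r$ and add $F_i\cap E$. There are at most $kn$ arcs. So it suffices to link any two such partitions by exchanges that preserve the root sets, using at most one exchange per arc.

We use induction on the number of arcs, allowing arbitrary root sets that contain $r$. Choose an index $i$ and an arc $a=(u,w)\in B'_i$ with $u\in R_i$. It is enough to put $a$ into $B_i$ by one exchange. We can then delete $a$, add $w$ to $R_i$, and apply induction.

For $J\subseteq\{1,\dots,k\}$ and nonempty $X\subseteq V$, put

$$s_J(X):=\sum_{j\in J}\bigl(d_{B_j}(X)-[X\cap R_j=\emptyset]\bigr).\tag{14}$$

Each term is nonnegative, and is submodular on intersecting pairs of sets.

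Suppose that $J$ contains $i$ and the index of the branching $B_j$ containing $a$. Let $Z_J$ be the union of all sets $X$ that are entered by $a$ and satisfy $s_J(X)=0$. One such set is $\{w\}$, and submodularity gives $s_J(Z_J)=0$. Apply (2), with $a$ deleted and $w$ added to $R_i$. It shows that the branchings indexed by $J$ can be re-split with $a$ in the $i$th one if and only if $Z_J\cap R_i=\emptyset$. This holds for $J=\{1,\dots,k\}$, as the second partition shows.

Start with the at most two required indices. As long as $Z_J$ meets $R_i$, we have $s_{\{1,\dots,k\}}(Z_J)>0$. So some $j\notin J$ has $s_{\{j\}}(Z_J)>0$, and adding $j$ to $J$ strictly shrinks $Z_J$. Since $1\le|Z_J|\le n$, this happens at most $n-1$ times. We finish with $|J|\le n+1$. ∎

We have no comparable upper bound when the two partitions differ on $E$.

## 5. The complexity of exchanging in pairs

A *flip* changes a perfect matching along an alternating circuit of length 4. Bonamy et al. [4] proved that it is PSPACE-complete to decide whether flips link two given perfect matchings, even in simple bipartite graphs of bandwidth at most a certain constant $\beta_0$. We combine this with the idea of Theorem 1(ii).

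**Theorem 4.** *There is a constant $k_0$ such that, for each fixed $k\ge k_0$, it is PSPACE-complete to decide whether two given partitions of a directed graph into $k$ branchings are 2-equivalent.*

**Proof.** Exchanges can be guessed one at a time, so the problem is in NPSPACE $=$ PSPACE.

Let $H$ be a graph as above, having a perfect matching. An ordering of bandwidth at most $\beta_0$ can be found in polynomial time [16]. Number the colour classes $s_1,\dots,s_m$ and $t_1,\dots,t_m$ in this order. Because $H$ has a perfect matching, the sizes of the two classes within any initial segment differ by at most $\beta_0$. Hence each edge $s_it_j$ satisfies $|i-j|\le\beta:=2\beta_0$.

Let $k\ge k_0:=5\beta+1$. By appending isolated edges, we may assume that $m\ge k$.

Orient each edge of $H$ from $s_i$ to $t_j$, and add a vertex $h$. Add the arcs $(t_j,s_{j+k})$ for $j\le m-k$, and the arcs $(t_j,h)$ for $j>m-k$. Finally, add arcs from $h$ so that $s_1,\dots,s_k$ have indegree $k-1$ and all other vertices have indegree $k$. Call the result $D$. Then:

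(15) Along a directed walk in $D-h$, the indices of successive $s$-vertices increase by at least $k-\beta>4\beta$.

In particular, $D-h$ is acyclic.

As in Theorem 1(ii), any $k$-partition of $D$ consists of arborescences rooted at $s_1,\dots,s_k$. Consider their paths from the root to $h$. These are disjoint apart from $h$, since each $t_j$ is left by only one arc, each $s_i$ with $i>k$ is entered by only one arc of $D-h$, and $s_1,\dots,s_k$ are entered by none.

So the edges of $H$ on these paths form a matching, the *trace* of the partition. It covers $s_1,\dots,s_k$ and $t_{m-k+1},\dots,t_m$. For $j\le m-k$, it covers $t_j$ if and only if it covers $s_{j+k}$.

(16) Each perfect matching $M$ of $H$ is a trace, and all partitions with trace $M$ are 2-equivalent.

Indeed, $M$ and the arcs leaving the $t_j$ form $k$ paths to $h$, which cover every other vertex exactly once. At each vertex $v\ne h$, assign the $k-1$ remaining arcs entering $v$ bijectively to the paths that avoid $v$.

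Every such assignment gives $k$ branchings. For a directed circuit would have to pass through $h$, whereas going back from $h$ in a member follows its path to the root. All partitions with trace $M$ arise in this way, and transposing two arcs at one vertex is an exchange of order 2. This proves (16).

(17) If perfect matchings $M,M'$ differ by a flip, then the partitions with these traces are 2-equivalent.

Let the flip replace $s_it_j,s_{i'}t_{j'}$ by $s_it_{j'},s_{i'}t_j$. As $|i-i'|\le2\beta$, the two old edges lie on different paths, by (15). By the proof of (16), we can assign the two new edges to the two members containing these paths. The union of these members then contains the two new paths, which cover the same vertices as the old ones. Reassigning its other arcs as above gives a partition with trace $M'$. This proves (17).

(18) If an exchange of order 2 changes a perfect trace $M$ into $M'$, then $M'$ is perfect and arises from $M$ by flips.

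Extend $M'$ to a perfect matching $M''$ by adding an auxiliary edge $t_js_{j+k}$ for each uncovered $t_j$. Let $C$ be a circuit of $M\triangle M''$. By (15), no auxiliary edge is parallel to an edge of $H$, so $C$ has at least two $s$-vertices. Its edges from $M$, and hence all its $s$-vertices, lie on the old paths of the two exchanged members.

Traverse $C$, leaving each $s$-vertex by its edge in $M$. From one $s$-vertex to the next, the index changes by at most $2\beta$, except that a step using an auxiliary edge increases it by more than $4\beta$. So no step decreases the index by more than $2\beta$. Hence, when the indices on $C$ are sorted, consecutive ones differ by at most $2\beta$.

If there were three or more indices, three would lie within a range of $4\beta$. Two of these would belong to the same path, contradicting (15). So $C$ has length 4 and contains no auxiliary edge. This proves (18).

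By (16), (17) and (18), two perfect matchings of $H$ are linked by flips if and only if partitions with these traces are 2-equivalent. Such partitions can be constructed in polynomial time. ∎

We do not know whether one can take $k_0=3$, nor which value within the bounds (1) is the exact value of $\mu(n)$.
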